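# Having $d$ States Can Cost Reoptimization a Factor $\sqrt{\log d}$, and Asymptotically No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LP-update policy controls $N$ identical weakly coupled Markov decision processes by solving a linear relaxation at every step. Gast, Gaujal and Yan bound the leading term of its loss by $O(T\Lambda\sqrt{d/N})$, where $T$ is the horizon, $d$ the number of states and $\Lambda$ the Lipschitz constant of the relaxed value. We determine how far the factor $\sqrt d$ can be lowered. For $J$ constraints and large $d/J$, we construct two-action models with $\Lambda\le4$ on which LP-update falls short of the optimal policy by $\Omega(T\sqrt{J\log(d/J)/N})$, once $T$ and $N$ exceed polynomials in $d$. We prove a matching upper bound for all models, up to a term of order $1/N$. The optimal policy does not pay this logarithm as $N\to\infty$. For $d,T\ge3$ and ergodic coefficient $\gamma\le1/2$, we also show that the worst-case coefficient of $1/\sqrt N$ in the loss of LP-update is $\Theta(T\min(T,1/\gamma)\sqrt{\min(d,J)})$.

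## 1. Introduction

Many sequential allocation problems consist of a large number of small Markov decision processes (MDPs), called arms, that interact only through shared budgets. Dynamic programming is out of reach for such systems. A common substitute is to replace the random transitions by their means, solve the resulting linear program (LP), apply its first decision, and start again from the observed state.

Gast, Gaujal and Yan [6] analyse this *LP-update* policy. Apart from rounding, they bound its loss per arm by $O(T\Lambda\sqrt{d/N})$, and they show that $\Lambda\le\min(T,1/\gamma)$ for rewards in $[-1,1]$. Their examples show that the exponent of $N$ is tight, but do not address $d$. This factor matters because an arm described by several features has exponentially many states. They also point out that the guarantee of the competing policy of [9] has no such factor.

**Contributions.** We find the right dependence on the numbers of states and constraints.

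1. We show that LP-update has no dimension-free guarantee of order $T\Lambda/\sqrt N$, even with one constraint. In our example, arms announce requests in advance, and LP-update pays to offset every announcement as soon as it is made. For large $d/J$, $T$ and $N$, it loses $\Omega(T\sqrt{J\log(d/J)/N})$ against the optimal policy, although $\Lambda\le4$ (Theorem 1).
2. We show that, in the leading term, $\sqrt d$ can always be replaced by $\sqrt{J\log(2+d/J)}$ (Theorem 2). This needs no mixing, uniqueness or non-degeneracy assumption. For the optimal policy it can be replaced by $\sqrt J$ (Proposition 1).
3. When $\Lambda$ is estimated by $\min(T,1/\gamma)$ as in [6], the logarithm disappears. This gives the order of the worst-case leading term jointly in $d$, $J$, $T$ and $\gamma$ (Corollary 1).

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and proves the upper bound. Section 5 presents the main example, and Section 6 concludes. The remaining proofs are in Appendix A.

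## 2. Related work

A first line of work studies re-solving for identical arms. LP-update was introduced for restless bandits in [5] and extended to several constraints in [6]. Ghosh et al. [8] treat clustered arms, and Gast and Narasimha [7] a rolling horizon. The general bounds of [6–8] measure the noise in $\ell_1$ norm, and so contain the square root of the number of states.

A second line treats heterogeneous arms, for which that estimate is unavailable. Brown and Zhang [2] obtain a bound of order $T^3/\sqrt N$, and one linear in $T$ under additional conditions. Narasimha and Gast [12] obtain a $1/\sqrt N$ term per step that is multiplied by the planning horizon. These are the closest upper bounds to ours. We cover only identical arms, but keep the horizon dependence of [6] and prove matching lower bounds.

Other policies are analysed under the average-reward criterion in [9, 10, 15]. In particular, Zhang, Hong and Wang [15] project the noise onto predicted future costs, for fixed single-arm policies that mix. We use that idea for a plan that changes at every step and need not mix.

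On the negative side, Yan, Wang and Ying [14] show on a two-state example that LP-based policies can be $\Theta(1/\sqrt N)$ below the optimum. Cooper [4] shows that re-solving can hurt in revenue management. Overreaction to revised forecasts is known as nervousness in production planning [3]. We know of no earlier lower bound for LP-update that grows with $d$ while $J$ and $\Lambda$ stay bounded.

Our upper bound adapts two tools from online learning: the log-determinant potential (see [1]), and the comparison with a conditionally independent copy used for Thompson sampling [13].

## 3. Model Description

### 3.1 Weakly coupled MDPs

We use the model of [6]. Each of $N$ arms has $d\ge2$ states and a finite action set $\mathcal A\ni0$. Action $a$ in state $s$ earns $r(s,a)\in[-1,1]$ and uses $D_j(s,a)\ge0$ units of resource $j\in\{1,\dots,J\}$, with $D_j(s,0)=0$. At each step, $Nb_j>0$ units of resource $j$ are available. Given the actions, arms move independently with laws $P^a_s$.

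Let $\Delta$ be the simplex on states, and $\Delta^{(N)}$ its points with coordinates in $\mathbb Z/N$. We write $X(t)$ and $Y(t)$ for the empirical laws of states and of state-action pairs. Let $(Ey)_s=\sum_ay_{s,a}$ and
$$\mathcal Y(x)=\{y\ge0:\ Ey=x,\ Dy\le b\},\qquad \phi(y)=\sum_{s,a}y_{s,a}P^a_s .$$
The best expected reward per arm over steps $0,\dots,T-1$ is $V^{(N)}_{\rm opt}(x)$.

### 3.2 The relaxation and the LP-update policy

The relaxed values are $V_T=0$ and
$$V_t(x)=\max_{y\in\mathcal Y(x)}\ r\cdot y+V_{t+1}(\phi(y)).$$
Each $V_t$ is the value of an LP and is concave. Moreover, $V_{\rm rel}:=V_0\ge V^{(N)}_{\rm opt}$.

At time $t$, LP-update with full updates [6, Algorithm 1] picks a maximizer $y$ at $x=X(t)$. It gives each action $a\neq0$ to $\lfloor Ny_{s,a}\rfloor$ arms in state $s$, and action $0$ to the rest. Its value is $V^{(N)}_{\rm LP}(x)$. All our results hold for every tie-breaking rule.

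A model has *sensitivity* $\Lambda\ge1$ if every $V_t$ is $\Lambda$-Lipschitz on $\Delta$ for the $\ell_1$ norm. Define
$$\gamma=\min_{s\ne s',\,a}\sum_{s''}\min(P^0_{ss''},P^a_{s's''}),\qquad H=\min(T,1/\gamma).$$
One can always take $\Lambda=H$ (Lemma 2).

**Notation and terminology convention.** The letters $c,C$ denote positive universal constants, whose values may change. We set $\kappa=\max(1,\max_{j,s,a}D_j(s,a)/b_j)$ and $(Ph)(s,a)=P^a_s\cdot h$. A dot denotes an inner product. Other products, quotients and square roots of vectors are coordinatewise, and a quotient with zero denominator is $0$.

## 4. Performance Guarantees and Their Tightness

### 4.1 The logarithm cannot be avoided

**Theorem 1.** *For all integers $J\ge1$ and $M\ge2$, there is a time-homogeneous model with two actions, $J$ constraints, $d=2J(3M+1)$ states, and sensitivity $4$ for every horizon, with the following property. For all $T\ge2M+2$ and $N\ge CJM^2\log M$, some $x\in\Delta^{(N)}$ satisfies*

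(i) $\displaystyle V^{(N)}_{\rm opt}(x)-V^{(N)}_{\rm LP}(x)\ge\Big(\frac{\sqrt{\log M}}{17}-2\Big)T\sqrt{J/N}$,

(ii) $\displaystyle V_{\rm rel}(x)-V^{(N)}_{\rm opt}(x)\le2T\sqrt{J/N}$.

The proof is in Section 5. Item (ii) reflects a general fact, proved in Appendix A.3: to leading order, the relaxation itself never loses the logarithm.

**Proposition 1.** *Fix a model of sensitivity $\Lambda$, a horizon and a rational $x\in\Delta$. As $N\to\infty$ with $x\in\Delta^{(N)}$,*
$$\limsup\sqrt N\,\big(V_{\rm rel}(x)-V^{(N)}_{\rm opt}(x)\big)\le4T\Lambda\sqrt J .$$

### 4.2 A matching guarantee

**Theorem 2.** *Consider any model of sensitivity $\Lambda$, and let $L=\min(H,\lceil d/J\rceil)$. For all $N$ and $x\in\Delta^{(N)}$,*
$$V_{\rm rel}(x)-V^{(N)}_{\rm LP}(x)\le CT\Lambda\left(\sqrt{\frac{J\log(2+L/\Lambda)}{N}}+\frac{d(\kappa L+|\mathcal A|)}{N}\right).$$

The idea is that noise is costly only in directions that predict future consumption. Each step creates $O(J)$ such directions, and a direction loses predictive power when it absorbs fresh noise. A log-determinant records this balance over the whole horizon.

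*Proof.* Let $\mathcal F_t$ be the history up to and including $Y(t)$, and let $p_t=\phi(Y(t-1))$. Independence of the transitions gives $\mathbb E[X(t)\mid\mathcal F_{t-1}]=p_t$ and
$$\operatorname{Var}(h\cdot X(t)\mid\mathcal F_{t-1})=\frac1N\sum_{s,a}Y_{s,a}(t-1)\operatorname{Var}_{P^a_s}(h).\tag{1}$$
In particular, $X_s(t)$ has conditional variance at most $p_t(s)/N$. Hence
$$\mathbb E\|X(t)-p_t\|_1\le\sqrt{d/N},\qquad \mathbb E\|\sqrt{X(t)}-\sqrt{p_t}\|_2^2\le d/N.\tag{2}$$

Lemma 3 provides a supergradient $h_t$ of $V_t$ at $X(t)$ with $\|h_t\|_\infty\le2\Lambda$. Set $\omega_T=0$ and
$$\omega_t=\mathbb E[h_t\cdot(p_t-X(t))],\qquad \varepsilon=\frac{1}{T\Lambda}\sum_{t=1}^{T-1}\omega_t+\frac{4d|\mathcal A|}N .$$
By concavity, $\omega_t\ge\mathbb E[V_t(p_t)-V_t(X(t))]\ge0$. Rounding moves the decision by at most $2d|\mathcal A|/N$ in $\ell_1$ norm, so
$$\ell_t:=\mathbb E\big[V_t(X(t))-r\cdot Y(t)-V_{t+1}(X(t+1))\big]\le\omega_{t+1}+4\Lambda d|\mathcal A|/N.\tag{3}$$
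Summing over $t$ and using (2) gives the estimate of [6]:
$$V_{\rm rel}-V^{(N)}_{\rm LP}\le T\Lambda\varepsilon,\qquad \varepsilon\le2\sqrt{d/N}+4d|\mathcal A|/N.\tag{4}$$

Let $\delta=\kappa L\varepsilon$, and suppose first that $\delta>1$. By (4), either $\varepsilon\le8d|\mathcal A|/N$, or $\varepsilon\le4\sqrt{d/N}$. In the second case $\varepsilon<\kappa L\varepsilon^2\le16\kappa Ld/N$. The theorem holds in both cases, so we assume $\delta\le1$.

Put $v_t=\sqrt{p_t}\,h_t$ and $\eta_t=(p_t-X(t))/\sqrt{p_t}$, so that $\omega_t=\mathbb E[v_t\cdot\eta_t]$. Let
$$\Psi_t=\mathbb E[v_tv_t^\top\mid\mathcal F_{t-1}],\qquad Q_t=\mathbb E[\eta_t\eta_t^\top\mid\mathcal F_{t-1}].$$
For every positive definite matrix $A$, the Cauchy–Schwarz inequality gives
$$\mathbb E[v_t\cdot\eta_t\mid\mathcal F_{t-1}]\le\sqrt{\operatorname{tr}(A\Psi_t)\operatorname{tr}(A^{-1}Q_t)}.$$
Given the history, this holds for all $A$ at once. We may therefore substitute a matrix that depends on the future of the run. Lemma 4 constructs positive definite matrices $A_1,\dots,A_{T-1}$, functions of the whole run, such that
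$$\sum_t\operatorname{tr}(A_t^{-1}Q_t)\le\frac{CT}N\big(J\log(2+L/\Lambda)+d\delta\big),\tag{5}$$
$$\sum_t\mathbb E\operatorname{tr}(A_t\Psi_t)\le CT\Lambda^2.\tag{6}$$
A second use of Cauchy–Schwarz yields
$$\varepsilon\le C\sqrt{\frac{J\log(2+L/\Lambda)}N}+C\sqrt{\frac{\kappa dL\varepsilon}N}+\frac{4d|\mathcal A|}N .$$
The middle term is at most $\varepsilon/2+C^2\kappa dL/(2N)$. We solve for $\varepsilon$ and conclude with (4). ∎

### 4.3 Worst-case constants

Taking $\Lambda=H$ in Theorem 2 bounds the logarithm by $\log3$. The resulting leading term is also attained, as shown in Appendix A.4.

**Proposition 2.** *For all $J\ge1$ and $\gamma\in[0,1/2]$, there is a two-action model with $J$ constraints, $J+2$ states and ergodic coefficient $\gamma$, and an initial state $x$, such that for every $T\ge3$,*
$$\liminf_{N\to\infty}\sqrt N\big(V^{(N)}_{\rm opt}(x)-V^{(N)}_{\rm LP}(x)\big)\ge cTH\sqrt J .$$

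The *worst-case constant* of a class of models is the supremum over the class of $\limsup_N\sqrt N\max_x\big(V^{(N)}_{\rm opt}(x)-V^{(N)}_{\rm LP}(x)\big)$.

**Corollary 1.** *Consider models with horizon $T\ge3$, at most $d\ge3$ states and at most $J$ constraints.*

(i) *Among those with ergodic coefficient at least $\gamma\in[0,1/2]$, the worst-case constant is*
$$\Theta\big(T\min(T,1/\gamma)\sqrt{\min(d,J)}\big).$$

(ii) *If $\min(T,d/J)\ge C$, then among those with sensitivity $4$ it is*
$$\Theta\big(T\sqrt{J\log\min(T,d/J)}\big).$$

*Both statements remain true with $V_{\rm rel}$ in place of $V^{(N)}_{\rm opt}$.*

*Proof.* The upper bounds follow from Theorem 2 and (4), after adding void constraints if needed. For the lower bound in (i), use Proposition 2 with $\min(J,d-2)$ constraints. For (ii), use Theorem 1 with $M=\lfloor\min(T,d/J)/8\rfloor$. ∎

## 5. Case Study: Requests with Advance Notice

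### 5.1 Problem description

Each arm is a customer who asks for service at every step with probability $1/2$. The outcome of one future step is announced in advance. When the announcement is made, the decision maker may get a chance to reverse it for a fee.

Formally, a state consists of a *lead* $k\in\{0,\dots,M\}$, a resource $i\in\{1,\dots,J\}$ and a bit $\sigma$. An arm with $k=0$ is *due*. An arm with $k\ge1$ also has a status, which is *busy*, *idle* or *open*. This makes $2J(3M+1)$ states. Every budget equals $b=1/(2J)$.

- **Requests.** A busy arm has a generic request, which needs $1/J$ unit of every resource. A due arm with $\sigma=1$ has a specific request, which needs one unit of resource $i$. Action $1$ serves a request and earns $1$. Action $0$ rejects it and earns $-1$.
- **Flips.** On an open arm with lead $k$, action $1$ flips $\sigma$, uses no resource, and earns $-c_k$, where $c_k=1-k/M^2\in[1/2,1)$.
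- **Announcements.** A due arm draws a new lead $k\in\{1,\dots,M\}$ with probability $q_k\propto1/k^2$. Independently, it draws $i$ and $\sigma$ uniformly, and becomes busy or open with probability $1/2$ each.
- **Waiting.** Any other arm keeps $i$ and its possibly flipped bit, and its lead decreases by one. If the lead is still positive, the arm becomes busy or idle with probability $1/2$ each.

All other rewards and consumptions are zero.

Let $s_M=\sum_{k\le M}1/k$ and $w=\sum_{k\le M}(k+1)/k^2\le2s_M$. Let $x^\circ$ be the stationary law of an arm that is never flipped. Under $x^\circ$, announcements with lead $k$ occur at rate $1/(wk^2)$, and each positive coordinate is at least $1/(4JwM^2)$.

### 5.2 Solving the relaxed problem

Define the demand for resource $i$ and its forecast excess at lead $k$ by
$$R_i(x)=x(\text{due},i,\sigma=1)+x(\text{busy})/J,$$
$$z_{k,i}(x)=x(\text{lead }k,i,\sigma=1)-b\,x(\text{lead }k).$$
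Note that $R_i(x^\circ)=b$, and that $z_{k,i}=0$ for $k>M$.

Every request needs one unit in total. So in any state, the reward from requests is at most
$$\sum_i\big(2\min(R_i,b)-R_i\big)=\frac12-\sum_i|R_i-b|.\tag{7}$$

**Lemma 1.** *The model has sensitivity $4$. If more than $M$ steps remain, then for all $1\le k\le M$ and all $i$, every optimal LP solution from $x$ immediately flips a mass of at least*
$$\min\big\{|z_{k,i}(x)|,\ x(k,i,0,\mathrm{open}),\ x(k,i,1,\mathrm{open})\big\}$$
*among the arms with lead $k$ and resource $i$.*

*Proof.* Number the remaining steps $0,\dots,n-1$. Let $f_{v,k,i}$ be the net mass flipped from $1$ to $0$ at step $v$ among arms with lead $k$ and resource $i$. It ranges over $[-a^0_{v,k,i},a^1_{v,k,i}]$, where $a^\sigma_{v,k,i}$ is the mass of $(k,i,\sigma,\text{open})$ at step $v$, taken to be zero for $k>M$. These capacities do not depend on the plan, because leads are uncontrolled and open arms have fresh labels.

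Fix $u\ge1$. Without flips, an arm whose initial lead differs from $u$ contributes $b$ in expectation to the demand for resource $i$ at step $u$. Indeed, it then has either a freshly drawn status, or labels drawn after step $0$. Therefore
$$R_i(x(u))-b=z_{u,i}(x)-\sum_{v<u}f_{v,u-v,i}.$$
The busy mass at step $u\ge1$ is at most $1/2$, so (7) is attained by serving generic requests first. Service does not affect transitions. The LP thus separates, and its value is
$$V_{T-1}(x)+\sum_{u=1}^{n-1}\Big(\frac12-\sum_i\psi_{u,i}\Big),$$
where
$$\psi_{u,i}=\min_f\Big\{\Big|z_{u,i}-\sum_{v<u}f_{v,u-v,i}\Big|+\sum_{v<u}c_{u-v}|f_{v,u-v,i}|\Big\}.$$
Since $1>c_1>\dots>c_M>0$, each minimum has a unique solution. It cancels as much of $z_{u,i}$ as possible, using the earliest capacities first. This proves the claim on flips.

It remains to bound the sensitivity. The quantity $\psi_{u,i}$ is $1$-Lipschitz in $z_{u,i}$, and $x\mapsto z$ is $3/2$-Lipschitz in $\ell_1$. A unit of capacity saves at most $1-c_M=1/M$ and enters a single $\psi_{u,i}$. Only steps $v<M$ matter, because $\psi_{u,i}=0$ for $u>M$. At each such step the capacities are coordinates of $x(P^0)^v$, so they are $1$-Lipschitz in $x$ for the $\ell_1$ norm. Finally, $V_{T-1}$ is $1$-Lipschitz by Lemma 2. The total is at most $3/2+1+1\le4$. ∎

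### 5.3 Proof of Theorem 1

Choose $x\in\Delta^{(N)}$ with $|x_s-x^\circ_s|<1/N$ for all $s$, and put $\mu_k=N/(Jwk^2)$. Taking $C$ large makes every $\mu_k$ exceed any given universal constant. In particular, $x\ge0.95\,x^\circ$.

**A policy that never flips.** Serve as many generic requests as possible, then as many specific ones as possible. The rejected mass is at most $\sum_i(R_i-b)^++J/N$. The reward of a step is therefore at least $1/2-\sum_i|R_i-b|-2J/N$.

Under this policy, $R_i$ is an average of $N$ independent variables in $[0,1]$, so its variance is at most $\mathbb ER_i/N$. We also have $\sum_i\mathbb ER_i\le1$ and $\sum_i|\mathbb ER_i-b|\le\|x-x^\circ\|_1\le d/N$. Hence
$$V^{(N)}_{\rm opt}(x)\ge T\Big(\frac12-\sqrt{\frac JN}-\frac{d+2J}N\Big)\ge\frac T2-2T\sqrt{\frac JN}.\tag{8}$$
As $V_{\rm rel}\le T/2$ by (7), this proves (ii).

**The flips of LP-update.** Fix $1\le t\le T-M-1$, a lead $k\ge1$ and a resource $i$. Below, $o(1)$ tends to zero as $\mu_k\to\infty$, uniformly in everything else.

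Let $n$ be the number of arms that are due at time $t-1$ and draw lead $k$. Let $n_\sigma$ be the number of arms in $(k,i,\sigma,\text{open})$ at time $t$. These counts do not depend on the actions. Each is a sum of independent indicators, with $\mathbb En\ge0.95J\mu_k$ and $\mathbb En_\sigma\ge0.95\mu_k/4$. By Chebyshev's inequality, with probability $1-o(1)$,
$$n\ge0.9J\mu_k\quad\text{and}\quad n_0,n_1\ge\mu_k/8.\tag{9}$$

Condition on the past and on all leads at time $t$. Then $Nz_{k,i}(X(t))$ is a constant plus a $\mathrm{Binomial}(n,1/(2J))$ variable. If $n\ge0.9J\mu_k$, its standard deviation is at least $\sqrt{n/(4J)}\ge\tau:=0.47\sqrt{\mu_k}$.

Let $G$ be a standard Gaussian. Among intervals of a given length, the centred one is the most likely to contain $G$. The Berry–Esseen theorem therefore gives, whatever the constant,
$$\mathbb E\min\big(N|z_{k,i}|,3\tau\big)=\int_0^{3\tau}\mathbb P(N|z_{k,i}|>u)\,du\ge\tau\big(\mathbb E\min(|G|,3)-o(1)\big).$$
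Here $\mathbb E\min(|G|,3)>0.79$. Restricting to the event (9) costs $o(\tau)$, and rounding costs one arm. Since $0.47\times0.79>1/3$, Lemma 1 shows that LP-update flips in expectation at least $\sqrt{\mu_k}/3$ arms of this class at time $t$.

The expected mass flipped at time $t$ is thus at least
$$\frac J{3N}\sum_{k=1}^M\sqrt{\mu_k}=\frac{s_M}{3\sqrt w}\sqrt{\frac JN}\ge\frac1{3\sqrt2}\sqrt{\frac{J\log M}N}.$$
There are at least $T/2$ such times, and each flip costs at least $1/2$. By (7),
$$V^{(N)}_{\rm LP}(x)\le\frac T2-\frac T{17}\sqrt{\frac{J\log M}N}.$$
Together with (8), this proves (i). ∎

### 5.4 Discussion

The forecast for a given date is revised $M$ times, by amounts of order $\sqrt{\mu_k}/N$. LP-update pays the sum of their absolute values. A policy that waits lets them cancel and pays only for their sum. With $q_k\propto1/k^2$, the ratio is of order $\sqrt{\log M}$.

For $J=1$, the example also gives a classical restless bandit, with $D(s,a)=a$, at most $N/2$ activations per step, and parameters of period two. Split each step into a flipping step followed by a service step. The greedy solution of Lemma 1 flips a total mass of at most $\sum_k|z_{k,1}|\le1/2$, so it respects the budget of the flipping steps. The proof is then unchanged, with horizon $2T$.

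## 6. Conclusion, Discussions and Future Works

To leading order, the loss of LP-update is governed by the number of constraints. The number of states enters through a logarithm, which cannot be removed when the sensitivity is bounded and which the optimal policy avoids. Three questions remain open.

1. We do not know whether the $1/N$ term of Theorem 2 is tight. It dominates when $N$ is small relative to $d$, so the theorem says nothing about fully heterogeneous arms.
2. Our time-homogeneous example has state-dependent consumption, and its unit-cost version has period two. We do not know whether time-homogeneous unit-cost bandits can show the same loss.
3. We have not analysed the selective updates of [6, Algorithm 2].

## Appendix A. Proof of the Technical Results

### A.1 Sensitivity and dual solutions

The first lemma is [6, Lemma 2]. We include a short proof.

**Lemma 2.** *$V_t$ is Lipschitz with constant $\sum_{k<T-t}(1-\gamma)^k\le H$.*

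*Proof.* Let $y\in\mathcal Y(x)$ and $x'\in\Delta$. Scale $y$ down in the states where $x>x'$, and add passive mass in the others, to obtain $y'\in\mathcal Y(x')$. Then $|r\cdot(y-y')|\le\|x-x'\|_1$. The vector $\phi(y)-\phi(y')$ is a nonnegative combination, of total weight $\|x-x'\|_1/2$, of differences $P^a_{s'}-P^0_s$ with $s\ne s'$. Its norm is thus at most $(1-\gamma)\|x-x'\|_1$. Backward induction concludes. ∎

**Lemma 3.** *For each $t$ and $x\in\Delta$, there are $h_u\in\mathbb R^d$, $\lambda_u\in\mathbb R_+^J$ and $\bar r_u\in[-1,1]$, for $t\le u<T$, such that $\|h_u\|_\infty\le2\Lambda$ and, with $h_T=0$,*
$$\rho_u(s,a):=h_u(s)-Ph_{u+1}(s,a)-r(s,a)+\bar r_u+\lambda_u\cdot(D(s,a)-b)\ge0.\tag{10}$$
*The affine functions $U_u(x')=h_u\cdot x'+\sum_{v\ge u}\bar r_v$ satisfy $U_u\ge V_u$ and $U_t(x)=V_t(x)$. Moreover,*
$$y\cdot\rho_u\le U_u(x')-r\cdot y-U_{u+1}(\phi(y))\qquad\text{for all }y\in\mathcal Y(x'),\tag{11}$$
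$$\sum_{u\in I}\lambda_u\cdot b\le2|I|+4\Lambda\qquad\text{for every interval of times }I.\tag{12}$$

*Proof.* Over probability vectors $y_t,\dots,y_{T-1}$ with $Dy_u\le b$, maximize
$$\sum_u\big[r\cdot y_u-\Lambda\|\phi(y_{u-1})-Ey_u\|_1\big],$$
where $\phi(y_{t-1})$ stands for $x$. The value is $V_t(x)$. Indeed, an optimal LP solution $y^*$ attains it, and the reverse inequality follows by summing
$$r\cdot y_u+V_{u+1}(\phi(y_u))\le V_u(Ey_u)\le V_u(\phi(y_{u-1}))+\Lambda\|\phi(y_{u-1})-Ey_u\|_1.$$

Write $-\Lambda\|z\|_1=\min_{\|h\|_\infty\le\Lambda}h\cdot z$ and dualize the budgets. LP duality gives vectors $h_u$ with $\|h_u\|_\infty\le\Lambda$, vectors $\lambda_u\ge0$ and scalars $g_u$ such that
$$\rho_u=g_u+h_u-Ph_{u+1}-r+\lambda_u\cdot D\ge0,\qquad y_u^*\cdot\rho_u=0,\qquad\lambda_u\cdot(Dy^*_u-b)=0.$$
Subtract the constant $h_u\cdot Ey^*_u$ from $h_u$, and adjust $g_u$ so that $\rho_u$ is unchanged. Now $\|h_u\|_\infty\le2\Lambda$, and $y^*_u\cdot\rho_u=0$ gives $g_u=\bar r_u-\lambda_u\cdot b$ with $\bar r_u=r\cdot y_u^*$. This proves (10) and $U_t(x)=V_t(x)$.

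Averaging (10) against $y$ gives (11), which implies $U_u\ge V_u$ by backward induction. At $a=0$, (10) gives $\lambda_u\cdot b\le2+h_u-P^0h_{u+1}$. Summing in expectation along a passive trajectory proves (12). ∎

We fix one such solution for each pair $(t,x)$. From (10) and (12) we get the pointwise bounds
$$\lambda_u\cdot b\le6\Lambda,\qquad\lambda_u\cdot D\le\min(6\kappa\Lambda,\ 12\Lambda+\rho_u),\qquad\rho_u\le12\kappa\Lambda.\tag{13}$$

### A.2 Ellipsoids along the trajectory

**Lemma 4.** *In the setting of the proof of Theorem 2, with $\delta\le1$, there are matrices $A_t$ that satisfy (5) and (6).*

*Proof.* **Step 1: splitting the kernel.** We write $P=P'+P''$ with nonnegative parts, where each row of $P'$ has mass $\theta\le1/2$. We also choose weights $\nu_u$ on states, of total mass at most $2$, such that
$$\sum_{s'}\frac{Y(u)\cdot P'(\cdot,s')^2}{\nu_u(s')}\le\frac JL,\tag{14}$$
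and such that $P'(\cdot,s')$ vanishes on the support of $Y(u)$ whenever $\nu_u(s')=0$. Use the first of the following cases that applies.

- If $L=T$, take $\theta=0$, $P'=0$ and $\nu_u=p_{u+1}$.
- If $L=\lceil d/J\rceil$, take $\theta=1/(2L)$, $P'=\theta P$ and $\nu_u=p_{u+1}$. The sum in (14) is at most $\theta^2d$.
- If $L=1/\gamma$, take $\theta=1/(2L)$ and $\nu_u=P^0_1+P^0_2$. Every row of $P$ overlaps $\nu_u$ by at least $\gamma$, so we can choose $P'\le\min(P,\nu_u)$. The sum in (14) is at most $\theta$.

Let $\beta=1-\theta/2$. In all three cases, $\sum_{k<T}\beta^k\le4L$.

**Step 2: the noise.** For a function $f$ on state-action pairs, let
$$(B_uf)(s)=\sum_aY_{s,a}(u)f(s,a)\big/\sqrt{X_s(u)}.$$
By Cauchy–Schwarz, $\|B_uf\|_2^2\le Y(u)\cdot f^2$. Define the matrix $K_u$ by $K_uv=\beta^{-1/2}B_uP''(v/\sqrt{p_{u+1}})$.

Fix a row of $P$ and a function $h$, and let $\mu=P''h/(1-\theta)$. Then
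$$\operatorname{Var}_P(h)\le P''(h-\mu)^2+2P'h^2+2\theta\mu^2,$$
$$Ph^2-\frac{(P''h)^2}\beta=P''(h-\mu)^2+P'h^2+\frac{(1-\theta)\theta}{2\beta}\mu^2 .$$
Thus $\operatorname{Var}_P(h)\le8\big(Ph^2-(P''h)^2/\beta\big)$. Applying (1) to $h=v/\sqrt{p_t}$ gives
$$Q_t\preceq\frac8N\big(I-K_{t-1}^\top K_{t-1}\big).\tag{15}$$

**Step 3: proof of (5).** Let $g_{u,1},\dots,g_{u,J+2}$ be the vectors $B_ur$, $B_u\mathbf 1$ and $B_uD_j/\sqrt{Y(u)\cdot D_j^2}$ for $j\le J$. Each has norm at most $1$. Let
$$\Gamma_u=\sum_{s'}\big(B_uP'(\cdot,s')\big)\big(B_uP'(\cdot,s')\big)^\top\big/\nu_u(s'),$$
whose trace is at most $J/L$ by (14). With $m=1+L/\Lambda$, define $\Sigma_T=0$ and
$$\Sigma_u=K_u\Sigma_{u+1}K_u^\top+m\sum_jg_{u,j}g_{u,j}^\top+L\Gamma_u+\delta I,\qquad A_u=I+\Sigma_u^{-1}.$$

Let $\Phi(\Sigma)=\log\det(I+\Sigma)$. For $W=I-K^\top K$, Sylvester's identity and the concavity of $\log\det$ give
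$$\Phi(K\Sigma K^\top)=\log\det\big(I+\Sigma-\Sigma^{1/2}W\Sigma^{1/2}\big)\le\Phi(\Sigma)-\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}W\big).$$
Apply this to $(K_{t-1},\Sigma_t)$, use (15), and sum over $t$. Since $\Sigma_T=0$ and $\Phi\ge0$, shifting the index gives
$$\sum_{t=1}^{T-1}\operatorname{tr}(A_t^{-1}Q_t)\le\frac8N\sum_{u=1}^{T-1}\big[\Phi(\Sigma_u)-\Phi(K_u\Sigma_{u+1}K_u^\top)\big].$$
On positive semidefinite matrices, $\Phi$ is subadditive and bounded by the trace. Each bracket is therefore at most $(J+2)\log(1+m)+J+d\delta$. This proves (5).

**Step 4: an independent dual solution.** Fix $t$. Draw $X'$ from the law of $X(t)$ given $\mathcal F_{t-1}$, conditionally independently of the whole run. From now on, $h_u,\lambda_u,\bar r_u,\rho_u,U_u$ are those of Lemma 3 at $(t,X')$, and $v'_u=\sqrt{p_u}\,h_u$. By conditional independence,
$$\mathbb E\operatorname{tr}(A_t\Psi_t)=\mathbb E\big[v_t'^\top A_tv_t'\big]\le4\Lambda^2+\mathbb En_t,\qquad n_u:=v_u'^\top\Sigma_u^{-1}v_u',\quad n_T:=0.\tag{16}$$

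We first show that the actual run has small reduced costs for this dual solution. Let $G_u=\mathbb E[U_u(X(u))-V_u(X(u))]\ge0$. Conditional independence gives $\mathbb EU_u(X(u))=\mathbb EU_u(p_u)$ for $u\ge t$. As $X'$ and $X(t)$ have the same conditional law,
$$G_t=\mathbb E[U_t(p_t)-U_t(X')]=\omega_t.$$
By (11), $\mathbb E[Y(u)\cdot\rho_u]\le G_u-G_{u+1}+\ell_u$. Summation by parts yields
$$\sum_{u\ge t}\beta^{u-t}\,\mathbb E[Y(u)\cdot\rho_u]\le\omega_t+\sum_{u\ge t}\beta^{u-t}\ell_u.\tag{17}$$
By (3), the right-hand sides sum over $t$ to at most $5LT\Lambda\varepsilon$.

**Step 5: proof of (6).** Applying $B_u$ to (10) gives
$$v'_u=\sqrt\beta K_uv'_{u+1}+B_ur+(\lambda_u\cdot b-\bar r_u)B_u\mathbf 1-\sum_j\lambda_{u,j}B_uD_j+B_uP'h_{u+1}+e_u,$$
where $e_u=B_u\rho_u+(\sqrt{p_u}-\sqrt{X(u)})h_u$.

If $v=\sum_iM_iw_i$ and $\Sigma=\sum_iM_iM_i^\top$ is invertible, then $v^\top\Sigma^{-1}v\le\sum_i\|w_i\|_2^2$, by the formula for the least-norm solution. Matching the terms above with those of $\Sigma_u$, we obtain
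$$n_u\le\beta n_{u+1}+\frac{1+(\lambda_u\cdot b-\bar r_u)^2+\sum_j\lambda_{u,j}^2\,Y(u)\cdot D_j^2}m+\frac{8\Lambda^2}L+\frac{\|e_u\|_2^2}\delta .$$
Since $\lambda_u$ and $D$ are nonnegative and $DY(u)\le b$, the bounds (13) give
$$\sum_j\lambda_{u,j}^2\,Y(u)\cdot D_j^2\le Y(u)\cdot(\lambda_u\cdot D)^2\le12\Lambda\,\lambda_u\cdot b+6\kappa\Lambda\,Y(u)\cdot\rho_u .$$
They also give $(\lambda_u\cdot b-\bar r_u)^2\le2+12\Lambda\,\lambda_u\cdot b$ and
$$\|e_u\|_2^2\le24\kappa\Lambda\,Y(u)\cdot\rho_u+8\Lambda^2\|\sqrt{p_u}-\sqrt{X(u)}\|_2^2 .$$
Using $\delta\le1\le m$ and (2), we get
$$\mathbb En_t\le\sum_{u\ge t}\beta^{u-t}\left(\frac{3+24\Lambda\,\mathbb E[\lambda_u\cdot b]}m+\frac{8\Lambda^2}L+\frac{8\Lambda^2d}{N\delta}+\frac{30\kappa\Lambda}\delta\,\mathbb E[Y(u)\cdot\rho_u]\right).$$

By (12) and summation by parts, $\sum_{u\ge t}\beta^{u-t}\lambda_u\cdot b\le8L+4\Lambda\le8\Lambda m$. Also, $\delta\ge Ld/N$. So each of the first three terms contributes at most $C\Lambda^2$. By (17), the last term, summed over $t$, contributes at most $150\kappa LT\Lambda^2\varepsilon/\delta=150T\Lambda^2$. With (16), this proves (6). ∎

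### A.3 Proof of Proposition 1

Here the constants in $O(\cdot)$ and $o(\cdot)$ may depend on the model, $T$ and $x$. Let $(x^*,y^*)$ be an optimal LP trajectory. On the support of $x^*(t)$, let $\pi_t(a\mid s)=y^*_{s,a}(t)/x^*_s(t)$.

The policy keeps the accumulated noise in a separate signed vector $W$. Let $\xi(t)=X(t)-p_t$. Obtain $\tilde\xi(t)$ from $\xi(t)$ by moving its coordinates outside the support of $x^*(t)$ to one fixed state of that support. Set $W(0)=0$ and
$$W(t+1)=\phi(W(t)\pi_t)+\tilde\xi(t+1),\qquad Z(t)=2\big(X(t)-W(t)\big)-x^*(t),$$
where $(W\pi)_{s,a}=W_s\pi(a\mid s)$. Then $W(t)$ has mean zero and total mass zero, and it vanishes outside the support of $x^*(t)$.

Let $y^Z$ be the first step of the optimal LP solution from $Z(t)$ that is closest to $(y^*(u))_{u\ge t}$. The optimal set of an LP is Lipschitz in its right-hand side, wherever it is nonempty [11]. Hence $\|y^Z-y^*(t)\|_1=O(\|Z(t)-x^*(t)\|_1)$. Put
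$$\tilde y=\tfrac12\big(y^*(t)+y^Z\big)+W(t)\pi_t,\qquad e_j=D_j\cdot(W(t)\pi_t),\qquad\tau_j^2=y^*(t)\cdot D_j^2 .$$
Then $E\tilde y=X(t)$ and $D\tilde y\le b+e$, with $e_j=0$ if $\tau_j=0$.

From each pair $(s,a)$, move the mass $y^*_{s,a}(t)\max_j|e_j|D_j(s,a)/\tau_j^2$ to action $0$. This frees at least $|e_j|$ of each resource $j$. By Cauchy–Schwarz, the total mass moved is at most $\zeta_t=(\sum_je_j^2/\tau_j^2)^{1/2}$. Round as in Section 3.2 and play the result. If $Z(t)$ or this decision has a negative coordinate, play action $0$ from then on.

Until such a failure,
$$\|Z(t+1)-\phi(y^Z)\|_1\le4\zeta_t+2\|\xi(t+1)-\tilde\xi(t+1)\|_1+O(1/N).\tag{18}$$
By Hoeffding's inequality, all $\|\xi(t)\|_1$ are at most $N^{-1/4}$, except with probability $o(1/N)$. On that event, induction shows that $W$, $Z-x^*$ and $Y-y^*$ are $O(N^{-1/4})$, and that no failure occurs for large $N$. Indeed, coordinates in the supports of $x^*$ and $y^*$ stay positive, and the others are nonnegative by construction.

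Consequently, $p_t$ gives expected mass $o(1)$ to the states outside the support of $x^*(t)$. By (1), $\mathbb E\|\xi(t)-\tilde\xi(t)\|_1=o(N^{-1/2})$.

Next, $e_j=\sum_{1\le u\le t}f_u\cdot\tilde\xi(u)$, where $f_u(s)$ is the expected use of resource $j$ at time $t$ by an arm that follows $\pi$ from state $s$ at time $u$. The summands are martingale differences, so (1) gives
$$N\,\mathbb Ee_j^2\longrightarrow\sum_{1\le u\le t}\sum_{s,a}y^*_{s,a}(u-1)\operatorname{Var}_{P^a_s}(f_u)\le\tau_j^2 .$$
The inequality is the law of total variance for one arm that follows $\pi$. Hence $\mathbb E\zeta_t\le(1+o(1))\sqrt{J/N}$.

Finally, without failure, the reward at time $t$ is at least
$$\tfrac12r\cdot y^*(t)+\tfrac12\big[V_t(Z(t))-V_{t+1}(\phi(y^Z))\big]+r\cdot(W(t)\pi_t)-2\zeta_t-O(1/N).$$
Sum over $t$, and use $Z(0)=x$, $\mathbb EW(t)=0$, (18) and the sensitivity. The expected loss is at most $(2\Lambda+2)\sum_t\mathbb E\zeta_t+o(N^{-1/2})$, which proves the claim. ∎

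### A.4 Proof of Proposition 2

The states are *idle*, *lost*, and one request state for each resource. Every budget is $b=1/(8J)$, and all arms start idle. Let $\alpha\ge1$ be a universal constant, chosen below.

- An idle arm stays idle under action $0$. Action $1$ *invites* it, at no cost. It then moves to each request state with probability $1/(2J)$, and otherwise stays idle.
- In request state $i$, action $1$ uses one unit of resource $i$, earns $\alpha^{-2}$ and makes the arm idle. Under action $0$, the arm becomes idle with probability $\gamma$ and lost otherwise.
- A lost arm earns $-1$. It becomes idle with probability $\gamma$ and otherwise stays lost.

All other rewards and consumptions are zero. Every row gives mass at least $\gamma$ to the idle state, and the passive rows of the idle and lost states overlap by exactly $\gamma$. The ergodic coefficient is therefore $\gamma$.

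Suppose that $t\le T-3$ and that the idle mass is at least $1/2$. Consider the fluid plan that always serves as much as possible and invites a mass $1/4$. It is feasible, and at every step it both maximizes the service reward and minimizes the lost mass. Inviting less at time $t$ lowers the reward at $t+1$, and inviting more raises the lost mass at $t+2$. So LP-update invites exactly $\lfloor N/4\rfloor$ arms. By the law of large numbers, the idle mass stays above $1/2$ at all these times with probability tending to one.

The number of requests for each resource at time $t+1$ is then binomial, with mean $Nb+O(1)$ and variance at least $(1-o(1))N/(16J)$. By the central limit theorem, the expected unserved mass is at least $c\sqrt{J/N}$ for large $N$. Each unserved arm spends an expected time $\sum_{k=1}^{T-t-2}(1-\gamma)^k$ in the lost state. As $(1-\gamma)^k\ge1/4$ for $k\le1/\gamma$, these times sum over $t\le T-3$ to at least $cTH$. Hence, for large $N$,
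$$V^{(N)}_{\rm LP}\le\frac{T-1}{8\alpha^2}-c'TH\sqrt{J/N},$$
where the universal constant $c'>0$ does not depend on $\alpha$.

Now consider the policy that serves as much as possible and invites $\lfloor N/4-\alpha\sqrt{JN}\rfloor$ arms at each step. Enough idle arms are available except with exponentially small probability. The forgone service reward is $\sqrt{J/N}/(2\alpha)+O(1/N)$ per step.

The request mass for each resource has variance at most $b/N$, and its mean is at least $a=\alpha/(2\sqrt{JN})$ below $b$. Since $(z-a)^+\le z^2/(4a)$, the expected unserved mass is at most $\sqrt{J/N}/(16\alpha)$ per step. Each unit of it costs at most $2H$. For large $N$, this gives
$$V^{(N)}_{\rm opt}\ge\frac{T-1}{8\alpha^2}-\frac{TH}\alpha\sqrt{J/N}.$$
Taking $\alpha=\max(1,2/c')$ completes the proof. ∎
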